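# UCB for Large-Scale Ranking and Selection: A Sharp Threshold Beyond Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale ranking and selection seeks the best of many alternatives with a budget proportional to their number. Li, Fan, and Hong (2025b) proved that a meta-UCB algorithm, whose index is the sample mean plus a vanishing bonus, is sample optimal under an indifference zone when the variances are uniformly bounded. They left the case of infinite variance open. In this paper, we determine how far their theorem extends. To each class of noise distributions we attach an explicit threshold, which is computed from truncated means and does not depend on the bonus. The algorithm is sample optimal whenever the mean gap exceeds the threshold. Below the threshold it fails if the class contains zero noise, and every algorithm fails if the class is closed under the convex order. The threshold is zero for all uniformly integrable classes and for some others. Under a convex moment bound, we also give an explicit guarantee that is exact for the zero bonus. For bounded variances, it improves both constants of the original theorem from exponential to polynomial dependence on the variance. We then locate the critical rate of shrinking gaps under a bounded $p$th moment, and we construct a decoupled UCB algorithm whose error exponent is the best possible among all algorithms.

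## 1. Introduction

In ranking and selection (R&S), also studied as best arm identification, a decision-maker samples $k$ noisy alternatives and tries to name the one with the largest mean. When $k$ is very large, only a bounded number of observations per alternative may be affordable. An algorithm is called *sample optimal* if a budget linear in $k$ keeps its probability of correct selection (PCS) away from zero. With so few observations per alternative, normal approximations are of little help, and the tails of the distributions matter.

Li, Fan, and Hong (2025b), hereafter LFH, studied upper confidence bound (UCB) algorithms in this regime. Their meta-UCB algorithm always samples the alternative with the largest sample mean plus bonus, and it finally selects the alternative sampled most often. Their main theorem states that it is sample optimal if the best mean leads by a fixed gap $\gamma$ and the variances are uniformly bounded. Its proof applies Chebyshev's inequality at several points, and LFH ask whether finite variance is needed. The constants in the theorem are also exponential in the variance, which leaves open how large the budget really has to be.

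In this work, we answer both questions. We begin by making the boundary-crossing analysis of LFH two-sided. Crossing times then bound the worst-case PCS from above as well as from below, and the bonus affects these bounds only through a multiplicative constant and an arbitrarily small shift of the boundary.

This analysis leads to our main result, Theorem 1. Each class $\mathcal F$ of noise distributions has a threshold $\gamma^*(\mathcal F)$, which measures the bias that unseen outliers can sustain over arbitrarily many scales of the sample size. For $\gamma>\gamma^*$, the meta-UCB algorithm is sample optimal with every bonus. For $\gamma<\gamma^*$, it fails with every bonus, provided that $\mathcal F$ allows noiseless alternatives. If $\mathcal F$ is closed under the convex order, as moment classes are, then no algorithm beats a random guess below the threshold. A bounded $p$th moment for some $p>1$ gives $\gamma^*=0$, while a bound $M$ on the mean absolute deviation gives $\gamma^*=M$.

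We next turn to the constants. Theorem 2 gives an explicit guarantee under any superlinear convex moment bound. It also gives the exact worst-case limiting PCS of the greedy algorithm, which has zero bonus. With unit variances and $\gamma=0.1$, the theorem of LFH requires more than $10^{286}$ observations per alternative for this algorithm. The true critical number is $101$.

Lastly, we consider two extensions. For the polynomially shrinking gaps $(i/k)^\beta$ and a bounded $p$th moment with $1<p\le2$, a linear budget suffices exactly when $\beta<1-1/p$. For indices other than the sample mean, we construct a decoupled UCB algorithm whose error decays exponentially in the budget per alternative, at the optimal rate and without knowledge of the gap.

Our results concern worst-case performance, and we report no experiments. We do not classify the single value $\gamma=\gamma^*$ when it is positive and finite.

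### 1.1. Related Literature

Linear budgets were first achieved for bounded or Gaussian observations by elimination and tournament procedures (Even-Dar et al. 2006, Hong et al. 2022). Hassidim et al. (2020) found the sharp leading constant for elimination algorithms with bounded observations. The boundary-crossing method is due to Li, Fan, and Hong (2025a), who used it to obtain the exact limiting PCS of a greedy procedure on Gaussian slippage configurations. They also introduced the explore-first device that we use in Section 5.2. LFH carried the method over to UCB algorithms and bounded variances, and theirs is the closest work to ours. Jamieson et al. (2013) identified the exponent $\beta=1/2$ for shrinking gaps in a light-tailed, fixed-confidence setting.

Work on heavy-tailed bandits has mostly used robust estimators with a fixed number of arms (Bubeck et al. 2013, Glynn and Juneja 2018, Agrawal et al. 2020). Hiding a difference of means in rare outliers, as our impossibility proofs do, goes back to Bahadur and Savage (1956). Our other tools are Spitzer's (1956) identity and martingale maximal inequalities. In the variance case, the inequality behind Lemma 5 is that of Marshall (1960). Uniform integrability characterizes the distribution-uniform strong law of large numbers (Chung 1951, Waudby-Smith et al. 2024), and Theorem 1 shows that sample optimality requires strictly less.

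Section 2 formulates the problem, and Section 3 develops the PCS bounds. Section 4 contains the threshold and the sharp constants. Section 5 presents the extensions, and Section 6 concludes. All proofs are in the E-Companion.

## 2. Problem Statement

We first fix the model and the performance criterion, and then recall the algorithm and the theorem that we improve.

### 2.1. Notations and Preliminaries

Alternative $i\in\{1,\dots,k\}$ produces observations $X_{i,j}=\mu_i+Y_{i,j}$, $j\ge1$. The noise terms $Y_{i,j}$ are i.i.d. with a mean-zero law $F_i$, and different streams are independent. We call the best alternative "alternative 1", but its position in the list shown to the algorithm is arbitrary. The budget is $B=\lfloor ck\rfloor$ with $c\ge1$.

A *noise class* $\mathcal F$ is a nonempty set of mean-zero laws on $\mathbb R$. For a given algorithm and $\gamma>0$, let $P_k(c)$ be the infimum of the PCS over all problems with $k$ alternatives that satisfy
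$$F_1,\dots,F_k\in\mathcal F,\qquad \mu_1-\max_{i\ge2}\mu_i\ge\gamma .$$
The second requirement is the indifference-zone (IZ) condition.

**Definition 1 (Sample Optimality).** An algorithm is sample optimal on $(\mathcal F,\gamma)$ if $\liminf_{k\to\infty}P_k(c)>0$ for some $c$.

For a law $F$, we write $Y,Y_1,Y_2,\dots$ for i.i.d. draws, $\bar Y(n)$ for their running average, and $F^-$ for the law of $-Y$. The point mass at zero is $\delta_0$. The class of all mean-zero laws with variance at most $\sigma^2$ is $\mathcal V_\sigma$.

### 2.2. The Meta-UCB Algorithm

A *decoupled index* $U_i(n)\in\mathbb R\cup\{+\infty\}$ is a function of the first $n$ observations of alternative $i$. The function is the same for all alternatives and does not depend on $k$. We require that adding a constant to the observations adds the same constant to the index.

> **Algorithm 1.** Sample each alternative once. While the sample sizes satisfy $\sum_i n_i<B$, sample an alternative with the largest $U_i(n_i)$, breaking ties arbitrarily. Select an alternative with the largest final $n_i$, breaking ties uniformly at random.

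The meta-UCB algorithm is Algorithm 1 under the following assumption.

**Assumption 1.** $U_i(n)=\bar X_i(n)+f(n)$, where $\bar X_i(n)$ is the sample mean and the bonus satisfies $0\le f(n)<\infty$ and $f(n)\to0$.

The *greedy* algorithm is the case $f\equiv0$. For $\eta\ge0$, let $n^f(\eta)$ be the least $n_0\ge1$ such that $f(n)\le\eta$ for all $n\ge n_0$. It is finite when $\eta>0$.

Theorem 1 of LFH concerns $\mathcal F=\mathcal V_\sigma$. For $\gamma_0\in(0,\gamma)$ and $n_0=n^f((\gamma-\gamma_0)/2)$, it states that
$$c>2n_0\exp\Big(\frac{2\pi^2\sigma^2}{3n_0(\gamma-\gamma_0)^2}\Big)\quad\Longrightarrow\quad\liminf_{k\to\infty}P_k(c)\ge\exp\Big(-\frac{\pi^2\sigma^2}{6\gamma_0^2}\Big).\tag{1}$$

## 3. PCS Analysis of the Meta-UCB Algorithm

In this section, we reduce the worst-case PCS to properties of a single observation stream. Section 3.1 treats general decoupled indices, and Section 3.2 removes the bonus from the analysis.

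### 3.1. A Two-Sided Boundary-Crossing Perspective

For a real boundary $x$, let $T_i(x)=\inf\{n\ge1:U_i(n)<x\}$, with $\inf\emptyset=\infty$.

**Lemma 1.** *On every sample path, the final sample sizes of Algorithm 1 satisfy the following.*

*(a) If $\sum_{i=1}^kT_i(x)\ge B$, then $n_i\le T_i(x)$ for all $i$.*

*(b) If $U_j(n)>U_1(n)$ for all $n<n_1$, then $n_j\ge n_1$.*

When $T_1(x)=\infty$, part (a) caps the sample sizes of the inferior alternatives, as observed by LFH. When the inferior alternatives need the whole budget to cross $x$, it caps the sample size of the best one.

Let $T_F(x)$ be the crossing time of an alternative with mean zero and noise law $F$. Define the worst-case cost and the worst-case survival probability by
$$K(x)=\sup_{F\in\mathcal F}\mathrm E[T_F(x)],\qquad W(x)=\inf_{F\in\mathcal F}\Pr\{T_F(x)=\infty\}.$$
We call $\mathcal F$ *unbounded above* if, for every $y$, one of its laws gives positive mass to $(y,\infty)$.

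**Lemma 2.** *Let $x\in\mathbb R$.*

*(a) $P_k(c)\ge W(x-\gamma)-2K(x)/c$ for every $k\ge2$.*

*(b) If $K(x)<c$ and $\{T_F(x):F\in\mathcal F\}$ is uniformly integrable, then $\liminf_kP_k(c)\ge W(x-\gamma)$.*

*(c) Let Assumption 1 hold, let $K(x)>c$, and let $F\in\mathcal F$. Suppose that either (i) $\mathcal F$ is unbounded above, or (ii) $F=\delta_0$ and some law in $\mathcal F$ gives positive mass to $(\gamma,\infty)$. Then*
$$\limsup_{k\to\infty}P_k(c)\le\Pr\{T_F(x-\gamma)=\infty\}.$$

Part (c) needs more than Lemma 1(a), because an alternative with few observations could still be the one sampled most often. To rule this out, we add about $\sqrt k$ inferior alternatives that sometimes produce a long run of high values. They leave the cost per alternative unchanged, and by Lemma 1(b) many of them receive at least as many observations as the best.

### 3.2. Effect of Exploration Bonus

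Let $\tau_F(x)=\inf\{n\ge1:\bar Y(n)<x\}$ be the crossing time without a bonus. Under Assumption 1, $T_F(x)\ge\tau_F(x)$ for every real $x$. The next lemma supplies the remaining comparisons.

**Lemma 3.** *Let Assumption 1 hold. For every mean-zero law $F$ and all $b,\eta>0$,*
$$\mathrm E[T_F(b+\eta)]\le n^f(\eta)\,\mathrm E[\tau_F(b)],$$
$$\frac1{\mathrm E[\tau_{F^-}(b)]}\le\Pr\{T_F(-b)=\infty\}\le\frac{n^f(\eta)}{\mathrm E[\tau_{F^-}(b+2\eta)]}.$$

Both the cost and the survival probability are therefore governed by one quantity, the mean of $\tau$, evaluated at the noise law and at its reflection.

## 4. Sample Optimality of the Meta-UCB Algorithm

Section 4.1 identifies when $\mathrm E[\tau_F(b)]$ is bounded over a class. Section 4.2 deduces the threshold for sample optimality, and Section 4.3 computes sharp constants.

### 4.1. A Truncated-Mean Condition

For a mean-zero law $F$ and $b>0$, define
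$$m_F(n)=\mathrm E\big[Y\mathbf 1\{|Y|\le n\}\big],\qquad L_F(b)=\sum_{n\ge1}\frac1n\,\mathbf 1\{m_F(n)>b\}.$$
A sample of size $n$ seldom contains values much larger than $n$, so $m_F(n)$ is the typical value of its average. The sum $L_F(b)$ measures, on a logarithmic scale, for how long this typical value exceeds $b$.

**Lemma 4.** *Let $F$ have mean zero, let $0<\varepsilon<b$, and put $C_\varepsilon=1+2/\varepsilon^2$. Then $\mathrm E[\tau_F(b)]\ge\mathrm E|Y|/(2b)$, and*
$$L_F(b+\varepsilon)-C_\varepsilon\mathrm E|Y|\ \le\ \log\mathrm E[\tau_F(b)]\ \le\ L_F(b-\varepsilon)+C_\varepsilon\mathrm E|Y|.$$

**Definition 2 (Threshold).** If $\sup_{F\in\mathcal F}\mathrm E|Y|<\infty$, let
$$r_+=\inf\Big\{b>0:\sup_{F\in\mathcal F}L_F(b)<\infty\Big\},\qquad r_-=\inf\Big\{b>0:\sup_{F\in\mathcal F}L_{F^-}(b)<\infty\Big\}.$$
Otherwise let $r_+=r_-=\infty$. The threshold of $\mathcal F$ is $\gamma^*(\mathcal F)=r_++r_-$.

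Thus $r_+$ is the amount by which an inferior alternative can be persistently overestimated, and $r_-$ is the amount by which the best can be persistently underestimated.

### 4.2. Sample Optimality

We say that $\mathcal F$ is *closed under the convex order* if it contains every law $G$ for which some $F\in\mathcal F$ satisfies $\int\psi\,dG\le\int\psi\,dF$ for all convex $\psi$. Any class defined by upper bounds on convex moments has this property. Lemmas 2–4 yield our main result.

**Theorem 1 (Threshold for IZ Sample Optimality).** *Let $\mathcal F$ be any noise class, and let $\gamma>0$.*

*(a) If $\gamma>\gamma^*(\mathcal F)$, then the meta-UCB algorithm is sample optimal for every bonus. More precisely, there are constants $w,\eta,C\in(0,\infty)$, depending only on $\mathcal F$ and $\gamma$, such that*
$$P_k(c)\ge w-\frac{C\,n^f(\eta)}{c}\qquad\text{for all }k\ge2\text{ and }c\ge1.$$

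*(b) If $\gamma<\gamma^*(\mathcal F)$ and $\delta_0\in\mathcal F$, then the meta-UCB algorithm has $\lim_kP_k(c)=0$ for every bonus and every $c$.*

*(c) If $\gamma<\gamma^*(\mathcal F)$ and $\mathcal F$ is closed under the convex order, then every algorithm has $P_k(c)\le1/k$ for all $k$ and $c$.*

For a class containing $\delta_0$, the meta-UCB algorithm is therefore sample optimal for all gaps **if and only if**
$$\sup_{F\in\mathcal F}\mathrm E|Y|<\infty\qquad\text{and}\qquad\sup_{F\in\mathcal F}\sum_{n\ge1}\frac1n\mathbf 1\{|m_F(n)|>b\}<\infty\quad\text{for every }b>0 .$$
Part (a) holds at every finite $k$. Its proof does not use independence across alternatives, so it also covers common random numbers. Parts (a) and (c) show that, on classes closed under the convex order, no robust estimator or other sampling rule can lower the threshold of the plain sample mean. Three examples illustrate the condition.

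**Example 1 (Uniform Integrability).** Since $|m_F(n)|\le\mathrm E[|Y|\mathbf 1\{|Y|>n\}]$, every uniformly integrable class has $\gamma^*=0$. This includes $\mathcal V_\sigma$, every class with a bounded $p$th moment for some $p>1$, and every finite set of mean-zero laws.

**Example 2 (Symmetric Noise).** The symmetric laws with $\mathrm E|Y|\le M$ have $m_F\equiv0$. Hence $\gamma^*=0$, although this class is not uniformly integrable.

**Example 3 (Bounded Mean Absolute Deviation).** Let $\mathcal F$ consist of all mean-zero laws with $\mathrm E|Y|\le M$. Then $|m_F(n)|\le M/2$, so $r_\pm\le M/2$. Consider the law with mass $1-\varepsilon$ at $M/2$ and mass $\varepsilon$ at $-M(1-\varepsilon)/(2\varepsilon)$. It belongs to $\mathcal F$ and has $m_F(n)=(1-\varepsilon)M/2$ for $M/2\le n<M(1-\varepsilon)/(2\varepsilon)$. Letting $\varepsilon\to0$ and reflecting gives $r_\pm=M/2$. So the meta-UCB algorithm is sample optimal for $\gamma>M$, and no algorithm is for $\gamma<M$.

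### 4.3. Sharp Constants under a Moment Bound

Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, with $\varphi(0)=0$ and $\varphi(t)/t\to\infty$. Let $\mathcal F_\varphi$ be the class of mean-zero laws with $\mathrm E[\varphi(|Y|)]\le1$. For $b>0$, define $q(b)$ as the solution $u\in(0,1)$ of
$$h(b,u):=(1-u)\,\varphi(b)+u\,\varphi\Big(\frac{b(1-u)}u\Big)=1,\tag{2}$$
and put $q(0)=0$. Let $H_b\in\mathcal F_\varphi$ be the mean-zero two-point law with mass $1-q(b)$ at $b$.

**Lemma 5.** *The function $q$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. For each $b>0$, the family $\{\tau_F(b):F\in\mathcal F_\varphi\}$ is uniformly integrable, and*
$$\max_{F\in\mathcal F_\varphi}\mathrm E[\tau_F(b)]=\mathrm E[\tau_{H_b}(b)]=1/q(b).$$

Because the bound is attained, the two sides of Lemma 2 meet for the greedy algorithm.

**Theorem 2 (Sharp PCS Guarantee).** *Let $\mathcal F=\mathcal F_\varphi$, and let Assumption 1 hold.*

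*(a) Let $a,b>0$ and $\eta\ge0$ satisfy $a+b+\eta=\gamma$. If $c>n^f(\eta)/q(b)$, then $\liminf_kP_k(c)\ge q(a)$. For $\mathcal F=\mathcal V_\sigma$,*
$$c>n^f(\eta)+\frac{\sigma^2}{b^2}\quad\Longrightarrow\quad\liminf_{k\to\infty}P_k(c)\ge\frac{a^2}{a^2+\sigma^2}.\tag{3}$$

*(b) For the greedy algorithm and every $c>1$,*
$$\lim_{k\to\infty}P_k(c)=q\Big(\big(\gamma-q^{-1}(1/c)\big)^+\Big).$$
*For $\mathcal F=\mathcal V_\sigma$, this equals $a_c^2/(a_c^2+\sigma^2)$, where $a_c=(\gamma-\sigma/\sqrt{c-1})^+$.*

To compare (3) with (1), take $a=\gamma_0$ and $b=\eta=(\gamma-\gamma_0)/2$. Write $z=\sigma^2/(n_0b^2)$ and $y=\sigma^2/\gamma_0^2$. The budget constant falls from $2n_0e^{\pi^2z/6}$ to $n_0(1+z)$, and the PCS bound rises from $e^{-\pi^2y/6}$ to $1/(1+y)$. Both improvements are strict for every bonus and every choice of parameters.

Part (b) shows that the greedy algorithm has a positive limit exactly when $c>1/q(\gamma)$. This critical value is $1+\sigma^2/\gamma^2$ for bounded variances. Under $\mathrm E|Y|^p\le\sigma^p$ with $p>1$, Equation (2) shows that it is asymptotic to $(\sigma/\gamma)^{p/(p-1)}$ as $\gamma\to0$.

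## 5. Extensions and Discussions

We now relax the IZ condition in Section 5.1 and Assumption 1 in Section 5.2.

### 5.1. Shrinking Gaps without Finite Variance

LFH also consider the gaps $\Delta_i=\mu_1-\mu_i=(i/k)^\beta$ for $i\ge2$. They prove sample optimality for $\beta<1/2$ under bounded variances. The following result covers lower moments and adds a converse, which includes the critical exponent.

**Proposition 1.** *Let $p\in(1,2]$ and $\beta,\sigma>0$. Consider all problems with these gaps and with $\mathrm E|Y_{i,1}|^p\le\sigma^p$ for every $i$.*

*(a) Let $\beta<\lambda<1-1/p$ and $\alpha\in(0,1)$. There are constants $A$ and $c$ such that the meta-UCB algorithm with $f(n)=An^{-\lambda}$ has $\mathrm{PCS}\ge1-\alpha$ on all these problems, for every $k$.*

*(b) If $\beta\ge1-1/p$, then the worst-case PCS of every algorithm tends to zero as $k\to\infty$, for every $c$.*

### 5.2. A Decoupled UCB Algorithm with the Optimal Error Exponent

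Although the sample mean attains the optimal threshold, its error decreases slowly as the budget grows.

**Proposition 2.** *Let $\mathcal F=\mathcal V_\sigma$ and $\kappa=\min\{1/2,\sigma^2/(4\gamma^2)\}$. For every $c\ge1$ and every bonus, even one tuned to $c$, $\gamma$, and $\sigma$, the meta-UCB algorithm has $\limsup_kP_k(c)\le1-\kappa/(4c)$.*

LFH conjecture that other decoupled indices can also be sample optimal. We give one that is, and whose error is exponentially small in $c$.

Let $\mathcal F$ be compact under weak convergence. Every $\mathcal F_\varphi$ is, by tightness, Fatou's lemma, and uniform integrability. Write $G_\theta$ for the law $G$ shifted by $\theta$, and $\|\cdot\|$ for the supremum distance between distribution functions. Let $\hat F_{i,n}$ be the empirical law of the first $n$ observations of alternative $i$. The set of plausible means is
$$\Theta_i(n)=\big\{\theta:\ \|\hat F_{i,n}-G_\theta\|\le n^{-1/3}\text{ for some }G\in\mathcal F\big\}.$$
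We use the index
$$U_i(n)=\begin{cases}\sup\Theta_i(n),&\text{if }n\ge\lfloor c\rfloor-1\text{ and }\Theta_i(n)\ne\emptyset,\\ +\infty,&\text{otherwise.}\end{cases}\tag{4}$$
Bounding a mean through a band around the empirical distribution function is an idea of Anderson (1969). The convention for an empty set matters here: an alternative whose data fit no member of the class continues to be sampled. Define
$$D(\gamma)=\inf\big\{\mathrm{KL}(G_\theta\,\|\,Q):\ G,Q\in\mathcal F,\ \theta\le-\gamma\big\},$$
where KL is the Kullback–Leibler divergence.

**Theorem 3 (Optimal Error Exponent).** *Let $\mathcal F$ be a weakly compact noise class, and let $\gamma>0$. Then $D(\gamma)\in(0,\infty]$, and the following hold.*

*(a) Every algorithm satisfies $\limsup_kP_k(c)\le1-e^{-cD(\gamma)}$ for every $c$.*

*(b) Algorithm 1 with the index (4) satisfies*
$$\lim_{c\to\infty}-\frac1c\log\Big(1-\liminf_{k\to\infty}P_k(c)\Big)=D(\gamma).$$

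*(c) For $\mathcal F=\mathcal V_\sigma$, we have $D(\gamma)=\rho\log\frac{1+\rho}{1-\rho}$, where $\rho=\gamma/\sqrt{\gamma^2+4\sigma^2}$.*

The index (4) requires knowledge of $\mathcal F$ but not of $\gamma$, so one algorithm attains the optimal exponent at all gaps. Part (a) is the standard change-of-measure argument (Kaufmann et al. 2016), and part (c) follows the computation of Nishiyama and Sason (2020). The new statement is part (b).

## 6. Concluding Remarks

We have shown that the sample optimality of the meta-UCB algorithm is decided by a threshold built from the truncated means of the noise class. Neither the variance nor the bonus enters this threshold. Moment bounds determine the size of the budget, which we computed exactly for the greedy algorithm. A different decoupled index is needed, and suffices, to reach the optimal error exponent.

Some questions remain. We have not classified the boundary case $\gamma=\gamma^*$, and we have no closed form for the worst-case limit under a nonzero bonus. It would also be useful to attain the exponent of Theorem 3 with an index that is cheaper to evaluate.

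---

# E-Companion

## EC.1. Proofs

We use three classical facts about a mean-zero law $F$ and a level $b>0$. Let $A_b=\{\bar Y(n)\ge b\text{ for some }n\ge1\}$. Random-walk duality and Spitzer's identity (Siegmund 1985, Corollaries 8.39 and 8.44) give
$$\mathrm E[\tau_F(b)]=\frac1{1-\Pr(A_b)}=\exp\Big(\sum_{n\ge1}\frac1n\Pr\{\bar Y(n)\ge b\}\Big).\tag{EC.1}$$
The running averages form a reverse martingale. Doob's maximal inequality therefore gives
$$\mathrm E[Y_1\mathbf 1_{A_b}]\ge b\Pr(A_b),\tag{EC.2}$$
and, for $p\ge1$,
$$\Pr\{|\bar Y(n)|\ge b\text{ for some }n\ge N\}\le b^{-p}\,\mathrm E|\bar Y(N)|^p.\tag{EC.3}$$

### EC.1.1. Proof of Lemma 1

(a) After initialization, every sample size is at most the corresponding $T_i(x)$. Suppose that this later fails, and consider the first round in which an alternative $i$ with sample size $T_i(x)$ is sampled. Its index is below $x$ and is the largest, so all indices are below $x$. Every alternative $j$ then has sample size exactly $T_j(x)$. Since the round takes place, $\sum_jT_j(x)<B$, a contradiction.

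(b) Suppose that $n_j<n_1$, and let $m$ minimize $U_1$ over $\{1,\dots,n_j\}$. Alternative 1 was sampled in some round when its sample size was $m$. In that round, alternative $j$ had a sample size $m'\le n_j$. But $U_j(m')>U_1(m')\ge U_1(m)$, which contradicts the sampling rule. ∎

### EC.1.2. Proof of Lemma 2

Shift the means so that $\mu_1=0$. For $i\ge2$, let $V_i$ be the crossing time of level $x$ computed from the noise stream of alternative $i$. Since $\mu_i\le-\gamma$, we have $T_i(x-\gamma)\le V_i$. Also $\mathrm E[V_i]\le K(x)$. Put $S=\sum_{i\ge2}V_i$.

The event $\{T_1(x-\gamma)=\infty\}$ has probability at least $W(x-\gamma)$. On this event, Lemma 1(a) gives $n_i\le V_i$ for $i\ge2$, and hence $n_1\ge B-S$. Therefore
$$\mathrm{PCS}\ge W(x-\gamma)-\Pr\Big\{S+\max_{i\ge2}V_i\ge B\Big\}.\tag{EC.4}$$

(a) We have $\max_iV_i\le S$ and $B\ge c(k-1)$. Markov's inequality bounds the last term of (EC.4) by $2K(x)/c$.

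(b) Let $e(N)=\sup_F\mathrm E[(T_F(x)-N)^+]$, which tends to zero as $N\to\infty$. Truncating at $N$ and using independence gives
$$\mathrm E|S-\mathrm E S|\le N\sqrt k+2k\,e(N),\qquad \mathrm E\Big[\max_iV_i\Big]\le N+k\,e(N).$$
Both left-hand sides are thus $o(k)$, uniformly over problems. Since $\mathrm E S\le K(x)k$ and $K(x)<c$, the last term of (EC.4) tends to zero uniformly.

(c) Fix $\varepsilon>0$, and choose $G\in\mathcal F$ with $\mathrm E[T_G(x)]>c$. Choose $N$ with $\Pr\{N<T_F(x-\gamma)<\infty\}\le\varepsilon$. Then choose $y$ and $H\in\mathcal F$ such that
$$\Pr\nolimits_F\Big\{\max_{j\le N}Y_j>y\Big\}\le\varepsilon,\qquad H\big((y+\gamma,\infty)\big)>0.$$
In case (i) any large $y$ works, and in case (ii) $y=0$ works.

Give alternative 1 mean zero and noise law $F$. Give all other alternatives mean $-\gamma$. Among them, let $\lfloor\sqrt k\rfloor$ have noise law $H$ and the rest have noise law $G$.

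For the $G$-alternatives, the times $T_i(x-\gamma)$ are i.i.d. copies of $T_G(x)$. By the law of large numbers, their sum is at least $ck$ with probability tending to one. Lemma 1(a) then gives $n_1\le T_1(x-\gamma)$.

Let $J_k$ count the $H$-alternatives whose first $N$ observations all exceed $y$. Then $J_k\to\infty$ in probability. Suppose that $n_1\le N$ and that the first $N$ observations of alternative 1 are at most $y$. By Assumption 1 and Lemma 1(b), each of the $J_k$ alternatives has at least $n_1$ observations. Alternative 1 is then selected with conditional probability at most $1/(1+J_k)$. Hence
$$\mathrm{PCS}\le\Pr\{T_F(x-\gamma)=\infty\}+2\varepsilon+o(1).$$
Letting $k\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### EC.1.3. Proof of Lemma 3

Let $n_0=n^f(\eta)$. Consider the walk $\sum_{j\le n}(Y_j-b)$, started at zero. The gaps between the successive times at which it reaches a new strict minimum are i.i.d. copies of $\tau_F(b)$. The $n_0$th such time $\nu$ satisfies $\nu\ge n_0$ and $\bar Y(\nu)<b$. Thus $T_F(b+\eta)\le\nu$, and $\mathrm E[\nu]=n_0\mathrm E[\tau_F(b)]$.

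If $\bar Y(n)>-b$ for all $n$, then $T_F(-b)=\infty$, because $f\ge0$. By (EC.1) applied to $F^-$, this event has probability $1/\mathrm E[\tau_{F^-}(b)]$.

For the last inequality, let $S_n=\sum_{j\le n}(Y_j+b+2\eta)$ and $S_0=0$. If $T_F(-b)=\infty$, then $\bar Y(n)\ge-b-\eta$ for $n\ge n_0$, so $S_n>0$ for $n\ge n_0$. The walk then attains its overall minimum for the last time at some $j\in\{0,\dots,n_0-1\}$. For this $j$, we have $S_{j+m}-S_j>0$ for all $m\ge1$. For each fixed $j$, that event has probability $1/\mathrm E[\tau_{F^-}(b+2\eta)]$ by (EC.1). A union bound over $j$ finishes the proof. ∎

### EC.1.4. Proof of Lemma 4

Write $\tau=\tau_F(b)$. For the first claim, we may assume that $\mathrm E[\tau]<\infty$. The sum $\sum_{j\le\tau}(b-Y_j)$ is positive, and it equals $b-Y_1$ when $Y_1<b$. Wald's identity gives
$$b\,\mathrm E[\tau]\ge\mathrm E[(b-Y_1)^+]\ge\mathrm E[(-Y_1)^+]=\tfrac12\mathrm E|Y|.$$

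For the second claim, let $p_n=\Pr\{|\bar Y(n)-m_F(n)|\ge\varepsilon\}$. Truncating each summand at $n$ and applying Chebyshev's inequality gives
$$p_n\le n\Pr\{|Y|>n\}+\frac{\mathrm E[Y^2\mathbf 1\{|Y|\le n\}]}{n\varepsilon^2}.$$
We have $\sum_{n\ge1}\Pr\{|Y|>n\}\le\mathrm E|Y|$, and $\sum_{n\ge t}n^{-2}\le2/t$ for $t>0$. Hence $\sum_np_n/n\le C_\varepsilon\mathrm E|Y|$. Moreover,
$$\mathbf 1\{m_F(n)>b+\varepsilon\}-p_n\ \le\ \Pr\{\bar Y(n)\ge b\}\ \le\ \mathbf 1\{m_F(n)>b-\varepsilon\}+p_n.$$
Divide by $n$, sum over $n$, and apply (EC.1). ∎

### EC.1.5. Proof of Theorem 1

Lemma 4 and Definition 2 imply that
$$\sup_{F\in\mathcal F}\mathrm E[\tau_F(b)]\ \text{ is finite for }b>r_+\text{ and infinite for }0<b<r_+.\tag{EC.5}$$
The same holds with $F^-$ and $r_-$ in place of $F$ and $r_+$.

(a) Choose $b>r_+$, $a>r_-$, and $\eta>0$ with $a+b+\eta=\gamma$. Set
$$w=1\big/\sup_F\mathrm E[\tau_{F^-}(a)],\qquad C=2\sup_F\mathrm E[\tau_F(b)].$$
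Both are positive and finite. Lemma 3 gives $W(-a)\ge w$ and $2K(b+\eta)\le Cn^f(\eta)$. Now apply Lemma 2(a) with $x=b+\eta$.

(b) We have $K(x)=\infty$ for every real $x<r_+$. For $x>0$, this follows from (EC.5) and $T_F\ge\tau_F$. For $x\le0$, it follows from $T_{\delta_0}(x)=\infty$. We distinguish two cases.

*Case 1: $\gamma<r_+$.* Take $x\in(\gamma,r_+)$. Some $G\in\mathcal F$ has $\mathrm E[\tau_G(x)]>1$, so $G$ gives positive mass to $[x,\infty)\subset(\gamma,\infty)$. Since $x-\gamma>0$ and $f(n)\to0$, the time $T_{\delta_0}(x-\gamma)$ is finite. Lemma 2(c)(ii) gives $P_k(c)\to0$.

*Case 2: $r_+\le\gamma<r_++r_-$.* Here $\sup_F\mathrm E|Y|<\infty$ and $r_->0$. We first show that $\mathcal F$ is unbounded above. If all its laws were supported on $(-\infty,y]$, then for $n\ge y$ we would have
$$m_{F^-}(n)=-m_F(n)=\mathrm E[Y\mathbf 1\{Y<-n\}]\le0.$$
This would bound $L_{F^-}(b)$ uniformly in $F$ for every $b>0$, which contradicts $r_->0$.

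Take $x\in(\gamma-r_-,r_+)$, and put $b=\gamma-x\in(0,r_-)$. Choose $\eta>0$ with $b+2\eta<r_-$. By Lemma 3 and the reflected form of (EC.5), $\inf_F\Pr\{T_F(-b)=\infty\}=0$. Since $K(x)=\infty$, Lemma 2(c)(i) gives $P_k(c)\to0$.

(c) Fix $\varepsilon\in(0,1)$. We claim that, if $b=0$ or $0<b<r_+$, then some law in $\mathcal F$ has mass at least $1-\varepsilon$ at $b$. For $b=0$, take $\delta_0$, which belongs to $\mathcal F$ by Jensen's inequality. Otherwise, (EC.5) and (EC.1) provide $F\in\mathcal F$ with $\Pr(A_b)\ge1-\varepsilon$. By (EC.2), the number $s=b/\mathrm E[Y_1\mid A_b]$ lies in $(0,1]$. The variable
$$Z=s\,\mathrm E[Y_1\mid\mathbf 1_{A_b}]$$
equals $b$ on $A_b$. Conditioning and shrinking toward the mean both decrease a variable in the convex order, so the law of $Z$ belongs to $\mathcal F$. This proves the claim. In the same way, if $a=0$ or $0<a<r_-$, then some law in $\mathcal F$ has mass at least $1-\varepsilon$ at $-a$.

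Since $\gamma<r_++r_-$, we can write $\gamma=a+b$ with such $a$ and $b$. Give the inferior alternatives mean $-b$ and the first noise law. Give the best alternative mean $a$ and the second. Each observation then equals zero with probability at least $1-\varepsilon$.

On all-zero data, the algorithm selects some position with probability at most $1/k$. Place the best alternative there. The probability that the algorithm sees a nonzero value is at most $B\varepsilon$, so $P_k(c)\le1/k+B\varepsilon$. Let $\varepsilon\to0$. ∎

### EC.1.6. Proof of Lemma 5

The function $h$ in (2) is continuous. For fixed $u$, it is convex in $b$, vanishes at $b=0$, and tends to infinity. It is therefore strictly increasing in $b$ where it is positive. With $t=b(1-u)/u$, we can also write
$$h(b,u)=(1-u)\big[\varphi(b)+b\,\varphi(t)/t\big].$$
The ratio $\varphi(t)/t$ is nondecreasing and tends to infinity. For fixed $b>0$, $h$ thus decreases from $\infty$ to $0$ on $(0,1)$, strictly where it is positive. Hence $h=1$ defines an increasing bijection from $(0,\infty)$ to $(0,1)$. Such a bijection is continuous and has limit zero at zero.

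Let $F\in\mathcal F_\varphi$ and $u=1-\Pr(A_b)$. By (EC.2), $u>0$. If $u<1$, then (EC.2) and $\mathrm E[Y_1]=0$ give
$$\mathrm E[Y_1\mid A_b]\ge b,\qquad\mathrm E[Y_1\mid A_b^c]\le-b(1-u)/u.$$
Jensen's inequality yields $1\ge\mathrm E[\varphi(|Y_1|)]\ge h(b,u)$, so $u\ge q(b)$. This also holds if $u=1$. By (EC.1), $\mathrm E[\tau_F(b)]\le1/q(b)$. Under $H_b$, the crossing occurs at the first negative observation, so the crossing time is geometric with mean $1/q(b)$.

It remains to prove uniform integrability. Let $\tau=\tau_F(b)$ and $S_n=\sum_{j\le n}(Y_j-b)$. Call $n\ge0$ a *record* if $S_n=\max_{0\le j\le n}S_j$. Reversing the first $n$ increments shows that $\Pr\{\tau>n\}=\Pr\{n\text{ is a record}\}$. So the expected number of records is $\mathrm E[\tau]$, and the expected number of records at times $n\ge N$ is $\mathrm E[(\tau-N)^+]$.

At a record $n\ge1$, we have $\bar Y(n)\ge b$. Applying the strong Markov property at the first record $n\ge N$, and then (EC.3), gives
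$$\mathrm E[(\tau-N)^+]\le\Pr\{\bar Y(n)\ge b\text{ for some }n\ge N\}\,\mathrm E[\tau]\le\frac{\mathrm E|\bar Y(N)|}{b\,q(b)}.$$
Truncation at a large level $t$ gives $\mathrm E|\bar Y(N)|\le t/\sqrt N+2t/\varphi(t)$. The bound above therefore tends to zero as $N\to\infty$, uniformly over $\mathcal F_\varphi$. ∎

### EC.1.7. Proof of Theorem 2

(a) Let $n_0=n^f(\eta)$, which is finite by the condition on $c$. Split the observations from $F$ into consecutive blocks of length $n_0$, and let $F'$ be the law of a block average. By Jensen's inequality, $F'\in\mathcal F_\varphi$. Computing $\tau_{F'}$ from these averages gives
$$T_F(b+\eta)\le n_0\,\tau_{F'}(b).$$
By Lemma 5, these times are uniformly integrable and $K(b+\eta)\le n_0/q(b)<c$. The class is closed under reflection, so Lemmas 3 and 5 give $W(-a)\ge q(a)$. Lemma 2(b) with $x=b+\eta$ proves the first claim.

For $\varphi(t)=t^2/\sigma^2$, Equation (2) gives $q(b)=b^2/(b^2+\sigma^2)$. In this case, $F'$ has variance at most $\sigma^2/n_0$. Lemma 5 for that smaller class gives $K(b+\eta)\le n_0+\sigma^2/b^2$, and (3) follows.

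(b) Let $b_c=q^{-1}(1/c)$. If $b_c<\gamma$, apply part (a) with $\eta=0$ and $b\in(b_c,\gamma)$, and let $b\downarrow b_c$. This gives the lower bound, which is trivial if $b_c\ge\gamma$.

For the upper bound, take $0<b<b_c$ and $a>(\gamma-b)^+$. Then $K(b)=1/q(b)>c$. The class is unbounded above because it contains every $H_t$. Under $F=H_a^-$, the first observation equals $-a<b-\gamma$ with probability $1-q(a)$. Hence $\Pr\{T_F(b-\gamma)=\infty\}\le q(a)$, and Lemma 2(c) gives $\limsup_kP_k(c)\le q(a)$. Let $a\downarrow(\gamma-b)^+$ and then $b\uparrow b_c$. For $\mathcal V_\sigma$, we have $b_c=\sigma/\sqrt{c-1}$. ∎

### EC.1.8. Proof of Proposition 1

(a) The inequality of von Bahr and Esseen (1965) gives $\mathrm E|\bar Y(N)|^p\le2\sigma^pN^{1-p}$. Apply (EC.3) on each range $2^j\le n<2^{j+1}$. Since $\lambda p<p-1$, we can choose $A$ so large that
$$\Pr\{|\bar Y(n)|\ge f(n)\text{ for some }n\}\le\sum_{j\ge0}\frac{2\sigma^p\,2^{j(1-p)}\,2^{(j+1)\lambda p}}{A^p}\le\frac\alpha2.\tag{EC.6}$$
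In particular, $T_1(\mu_1)=\infty$ with probability at least $1-\alpha/2$.

For $i\ge2$, let $N_i=\lceil(2A/\Delta_i)^{1/\lambda}\rceil$, so that $f(n)\le\Delta_i/2$ for $n\ge N_i$. Then $T_i(\mu_1)\le N_i\tau_i$, where $\tau_i=\inf\{m\ge1:\bar Y_i(mN_i)<\Delta_i/2\}$. By (EC.6), all the averages $\bar Y_i(mN_i)$ are below $\Delta_i/2$ with probability at least $1/2$. Applying (EC.1) to the block averages gives $\mathrm E[\tau_i]\le2$. Therefore
$$\sum_{i\ge2}\mathrm E[T_i(\mu_1)]\le2\sum_{i\ge2}N_i\le C'k,\qquad C'=2+\frac{2(2A)^{1/\lambda}}{1-\beta/\lambda}.$$
As in the proof of Lemma 2(a), the PCS is at least $1-\alpha/2-2C'k/B$. Any integer $c\ge4C'/\alpha$ suffices.

(b) Let $\kappa_0=(2/\sigma)^{p/(p-1)}$ and $\varepsilon_i=\min\{1,\kappa_0i/k\}$. Let alternative 1 always return zero. Let alternative $i\ge2$ return $-\Delta_i/\varepsilon_i$ with probability $\varepsilon_i$, and zero otherwise. Its noise vanishes if $\varepsilon_i=1$. Otherwise the $L^p$ norm of its noise is at most
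$$2\Delta_i\varepsilon_i^{1/p-1}=\sigma(i/k)^{\beta-(1-1/p)}\le\sigma.$$
Present the alternatives in uniformly random order, and let $\pi_i$ be the probability that alternative $i$ is selected. The worst-case PCS is at most $\pi_1$.

Let $Z_i$ be the index of the first nonzero value in stream $i$. Compare a run with the run in which alternatives 1 and $i$ exchange positions, keeping their streams and the algorithm's randomness fixed. The exchange preserves the probability measure. The two runs sample the same positions up to and including the moment when one of the two exchanged positions is chosen for the $Z_i$th time. Let $E_i$ be the event that this moment occurs. It is the same event for both runs.

Outside $E_i$, both runs select the same position, so $\pi_1\le\Pr(E_i)+\pi_i$. On $E_i$, alternative $i$ receives at least $Z_i$ observations in one of the two runs. Since $\Pr\{Z_i\le t\}\le\varepsilon_it$,
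$$\mathrm E[n_i]\ge\tfrac12\mathrm E[Z_i\mathbf 1_{E_i}]\ge\tfrac12\int_0^\infty\big(\Pr(E_i)-\varepsilon_it\big)^+dt=\frac{\Pr(E_i)^2}{4\varepsilon_i}.$$

Fix $\alpha>0$ and suppose that $\pi_1\ge\alpha$. At most $2/\alpha$ indices $i\ge2$ have $\pi_i>\alpha/2$, and all others have $\Pr(E_i)\ge\alpha/2$. Summing over the latter gives
$$ck\ge\frac{\alpha^2k}{16\kappa_0}\sum_{i=\lfloor2/\alpha\rfloor+2}^k\frac1i.$$
This fails for all large $k$. Hence $\pi_1\to0$. ∎

### EC.1.9. Proof of Proposition 2

Let $n$ minimize $f$ over $\{1,\dots,\lfloor c\rfloor\}$, and put $x=f(n)$. Then $K(x)\ge T_{\delta_0}(x)\ge\lfloor c\rfloor+1>c$.

Let $\varepsilon=\kappa/n^2$. Let $F$ put mass $\varepsilon/2$ at each of $\pm2\gamma n$ and the remaining mass at zero. Its variance is $4\gamma^2\kappa\le\sigma^2$. Suppose that exactly one of the first $n$ observations is nonzero and that it is negative. Then $\bar Y(n)=-2\gamma$, so $T_F(x-\gamma)\le n$. This event has probability
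$$\frac{n\varepsilon}2(1-\varepsilon)^{n-1}\ge\frac{\kappa}{2n}\Big(1-\frac\kappa n\Big)\ge\frac{\kappa}{4c}.$$
The claim follows from Lemma 2(c)(i). ∎

### EC.1.10. Proof of Theorem 3

Define
$$\omega(\varepsilon)=\sup\{|\theta|:\ \|F-G_\theta\|\le\varepsilon\text{ for some }F,G\in\mathcal F\}.$$
We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise there is a sequence of triples $(F,G,\theta)$ with $\|F-G_\theta\|\to0$ and $|\theta|$ bounded away from zero. Tightness of $\mathcal F$ keeps $\theta$ bounded. By compactness, a subsequence converges to a triple with $F,G\in\mathcal F$, $\theta\ne0$, and $F=G_\theta$. This is impossible, since $F$ and $G$ both have mean zero. The claim and Pinsker's inequality give $D(\gamma)>0$.

(a) We may assume that $D(\gamma)<\infty$. Take $P=G_\theta$ and $Q$ as in the definition of $D(\gamma)$, with finite divergence. Let $\mathrm E_0$ refer to the model in which all positions have law $P$, and let $s_i$ be the probability of selecting position $i$ in this model. Let $t_i$ be that probability when position $i$ alone is changed to $Q$. Then $t_i\ge P_k(c)$.

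The chain rule and data processing for KL give $\mathrm E_0[n_i]\,\mathrm{KL}(P\|Q)\ge\mathrm{kl}(s_i,t_i)$, where kl is the binary divergence (Kaufmann et al. 2016, Lemma 1). Average over $i$, and let $\bar t$ be the mean of the $t_i$. Joint convexity of kl gives
$$c\,\mathrm{KL}(P\|Q)\ge\mathrm{kl}(1/k,\bar t\,)\ge\Big(1-\frac1k\Big)\log\frac1{1-P_k(c)}-o(1).$$
Here the $o(1)$ term is the entropy of a Bernoulli$(1/k)$ variable. Let $k\to\infty$ and take the infimum over $(P,Q)$.

(b) Fix $0<d<D(\gamma)$, and let $n_0=\lfloor c\rfloor-1$. We consider one alternative with mean zero and drop its subscript.

*Step 1: A finite family of tests.* Choose $R>\gamma$ such that $\Pr\{|Y|\ge R/2\}\le e^{-2d}/4$ for all laws in $\mathcal F$. Give pairs of laws the maximum of the two Lévy distances as a metric. The set
$$\mathcal C=\{(G_\theta,Q):\ G,Q\in\mathcal F,\ -R\le\theta\le-\gamma\}$$
is compact. The Donsker–Varadhan formula (Dembo and Zeitouni 1998, Lemma 6.2.13) states that
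$$\mathrm{KL}(P\|Q)=\sup_g\Big\{\int g\,dP-\log\int e^g\,dQ\Big\},$$
where $g$ ranges over bounded continuous functions. After adding a constant to $g$, each pair in $\mathcal C$ therefore lies in an open set of the form
$$O_g=\Big\{(P,Q):\ \int g\,dP>d,\ \int e^g\,dQ<1\Big\}.$$
Finitely many such sets $O_{g_1},\dots,O_{g_J}$ cover $\mathcal C$. For some $\eta>0$, their union contains all pairs within distance $2\eta$ of $\mathcal C$. None of $R$, $J$, and $\eta$ depends on $c$.

*Step 2: Survival of the best alternative.* Let $c$ be so large that $n_0^{-1/3}\le\min\{\eta,1/4\}$. Suppose that the observations have law $Q\in\mathcal F$ and that $U(n)<\eta-\gamma$. By (4), we have $n\ge n_0$ and $\|\hat F_n-G_\theta\|\le n^{-1/3}$ for some $G\in\mathcal F$ and $\theta<\eta-\gamma$.

If $\theta<-R$, then $G_\theta$ gives mass at least $3/4$ to $(-\infty,-R/2]$. At least half of the observations then lie in this set. The probability of that event is at most $2^n(e^{-2d}/4)^{n/2}=e^{-nd}$.

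If $\theta\ge-R$, then $(\hat F_n,Q)$ is within $2\eta$ of $\mathcal C$. Indeed, the Lévy distance is at most the supremum distance, and replacing $\theta$ by $\min\{\theta,-\gamma\}$ moves $G_\theta$ by at most $\eta$. So $\int g_j\,d\hat F_n>d$ for some $j$ with $\int e^{g_j}dQ<1$. For each such $j$, Markov's inequality applied to $\exp(\sum_{l\le n}g_j(Y_l))$ bounds the probability by $e^{-nd}$.

Summing over $n\ge n_0$, we obtain
$$1-W(\eta-\gamma)\le\frac{(J+1)e^{-n_0d}}{1-e^{-d}}.\tag{EC.7}$$

*Step 3: Cost of an inferior alternative.* Let $c$ also be so large that $\omega(2n_0^{-1/3})<\eta$. Suppose that the observations have law $F\in\mathcal F$, that $n\ge n_0$, and that $\|\hat F_n-F\|\le n^{-1/3}$. Then $0\in\Theta(n)$. By the triangle inequality, every $\theta\in\Theta(n)$ satisfies $|\theta|\le\omega(2n_0^{-1/3})$. Hence $U(n)<\eta$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\Pr\{\|\hat F_n-F\|>\varepsilon\}\le2e^{-2n\varepsilon^2}$. Thus $\Pr\{T_F(\eta)>n\}\le2e^{-2n^{1/3}}$ for $n\ge n_0$. The times $T_F(\eta)$ are therefore uniformly integrable, and for large $c$,
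$$K(\eta)\le n_0+\sum_{n\ge n_0}2e^{-2n^{1/3}}<n_0+1\le c.$$

Lemma 2(b) with $x=\eta$ now bounds $1-\liminf_kP_k(c)$ by the right-hand side of (EC.7). The lower limit of the expression in part (b) is thus at least $d$. Let $d\uparrow D(\gamma)$, and use part (a) for the upper limit.

(c) Let $P$ and $Q$ have variances at most $\sigma^2$ and means that differ by $\Delta\ge\gamma$. Put $R_s=(1-s)P+sQ$. Nishiyama and Sason (2020, Corollary 1) show that $\mathrm{KL}(P\|Q)=\int_0^1\chi^2(P\|R_s)\,ds/s$. The Cauchy–Schwarz inequality gives $\chi^2(P\|R_s)\ge s^2\Delta^2/\mathrm{Var}(R_s)$, and $\mathrm{Var}(R_s)\le\sigma^2+s(1-s)\Delta^2$. Therefore
$$\mathrm{KL}(P\|Q)\ge\int_0^1\frac{s\gamma^2}{\sigma^2+s(1-s)\gamma^2}\,ds=\rho\log\frac{1+\rho}{1-\rho}.$$
For equality, take the two laws on $\{\pm\sqrt{\sigma^2+\gamma^2/4}\}$ with means $-\gamma/2$ and $\gamma/2$. Both have variance $\sigma^2$, and they assign the probabilities $(1\pm\rho)/2$ in opposite orders. Shifting both by $-\gamma/2$ gives an admissible pair with the stated divergence. ∎
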